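# The Exact Value of Imperfect Knowledge in High Dimension: Minimax Risk, Optimal Training and Sampling Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed machine learning supplements labels with a knowledge model that is cheap to evaluate but imperfectly related to the truth. We determine how much such knowledge is worth. The inputs are Gaussian with dimension $b\to\infty$, the target is a polynomial of degree $k$ or lies in a Sobolev ball, and the knowledge model is an arbitrary function of bounded mean square. For a general knowledge risk and any label budget between consecutive powers of $b$, we find the exact limit of the minimax risk, apart from countably many imperfectness levels. One training procedure attains this limit without knowing the risk or the imperfectness. As a consequence, a constraint lowers the sampling complexity from $\Theta(b^k)$ to $\Theta(b^{\lfloor k/\Delta\rfloor})$, where $\Delta$ is the least degree of a polynomial curve that satisfies it. Thus a one-sided bound takes the square root of the number of labels, and a two-sided bound makes it independent of $b$. These exponents are attainable in polynomial time. By contrast, an infinitely wide network trained on the usual informed risk can need $\Omega(b^k)$ labels where $O(1)$ suffice.

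## 1. Introduction

Labels are the scarce resource in many learning tasks, and the shortage grows quickly with the input dimension. A general polynomial of degree $k$ in $b$ variables takes order $b^k$ labels to learn, whether the learner is a wide neural network or anything else.

Many domains offer a second source of supervision. A simplified physical model, a capacity formula, a pair of safety bounds or a pretrained teacher can be evaluated on as many inputs as we like. Informed learning describes such a source by a *knowledge model* $g(x)$ and a *knowledge risk* $r_{\rm K}(y,g(x))$, which measures how poorly an output $y$ agrees with the model. The usual practice is to add this risk to the training objective.

Yang and Ren (2022) analyzed this practice for wide networks and asked how many labels the knowledge replaces. For strongly convex risks, their upper bound on the labels needed for risk $\sqrt\epsilon$ improves by the factor $(1-\sqrt\epsilon/Q_{\rm K})^2$, where $Q_{\rm K}$ is the knowledge imperfectness. This bound treats the dimension as a constant and does not cover constraints such as those in their experiments. It also leaves open what the best learner can do, especially one that learns features.

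We answer the question for Gaussian inputs of growing dimension, with no structural assumption on $g$.

**Minimax risk (Theorem 4.1).** With $b^{j-1}\ll n_z\ll b^j$ labels, the minimax risk converges to the value of a variational problem that does not involve $b$.

**Optimal training (Theorems 4.2 and 5.1).** The usual informed risk can lose essentially all the value of the knowledge, whatever its hyper-parameters. We instead fit the knowledge, factor the learned features, and then fit the labels. For each knowledge model separately, this asymptotically matches the best learner that is told the model, the risk and the imperfectness.

**Sampling complexity (Corollaries 5.2 and 5.3, Theorem 5.4).** We find the exact exponent of $b$ for every closed pointwise constraint and attain it in polynomial time. Knowledge that is accurate only in mean square is all-or-nothing, while accuracy in mean absolute error produces a strict staircase.

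## 2. Related Work

**Informed machine learning.** Von Rueden et al. (2023) survey the area. Balcan and Blum (2010) and Tulabandhula and Rudin (2014) bound the risk through the complexity of the hypotheses compatible with the knowledge. Recent rates for differential-equation priors concern fixed dimension (Brogat-Motte et al., 2026; Doumèche, 2026), and Wu et al. (2026) analyze teacher supervision in high-dimensional linear regression. We know of no earlier exact characterization for general knowledge models and risks.

Two special phenomena are close to our Corollary 5.2. Bounded low-degree polynomials on the hypercube are learnable from $O(\log b)$ labels (Eskenazis and Ivanisvili, 2022). A source that is correct on a small fraction of inputs can be list-decoded (Charikar et al., 2017; Karmalkar et al., 2019).

**Wide networks and feature learning.** In the kernel regime (Jacot et al., 2018), a polynomial number of samples yields a low-degree polynomial fit (Ghorbani et al., 2021). Feature learning does better when the target is assumed to depend on few features, and these features can be transferred between tasks (Damian et al., 2022; Fu et al., 2024; Tabanelli et al., 2026). We do not assume shared features. The knowledge risk forces them to exist. Our polynomial-time label step adapts the filtered PCA of Chen and Meka (2020), using moment matrices like those of Tabanelli et al.

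**Gaussian polynomials.** Decompositions into nearly Gaussian factors are due to Kane (2017) and De and Servedio (2014), and our factoring step follows their idea. Herry et al. (2024) characterized the limit laws of Gaussian polynomials, and Jones (2026) describes the limits by graded Gaussian variables. Lemma B.2 is a form of this known structure. We prove the version we need with ultraproducts, in the spirit of Erman et al. (2019).

## 3. Informed Learning in High Dimension

**Notations.** The input is $x\sim\mathcal N(0,I_b)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Let $h_\alpha$ be the orthonormal Hermite monomials, $H_m$ the span of those with $|\alpha|=m$, and $\Pi_m$ the projection onto $H_m$. Put $\mathcal P_m=H_0\oplus\dots\oplus H_m$. All parameters other than sample sizes are fixed as $b\to\infty$, and $u\ll v$ means $u/v\to0$. A supremum over an empty set is zero.

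### 3.1. Preliminaries

Fix $R>0$ and weights $1\le a_0\le a_1\le\dots\le\infty$ that tend to infinity, with $a_1<\infty$. The target $f:\mathbb R^b\to\mathbb R^d$ belongs to
$$\mathcal F=\Big\{f:\ \|f\|_a^2:=\sum_m a_m\|\Pi_mf\|^2\le R^2\Big\}.$$
Let $k=\sup\{m:a_m<\infty\}$. The *polynomial class* has $k<\infty$ and $a_0=\dots=a_k=1$. Gaussian Sobolev balls have $a_m=(1+m)^s$ and $k=\infty$.

The labeled dataset $S_z$ has $n_z$ independent samples $(x_i,z_i)$, where $z_i$ is $f(x_i)$ plus $\mathcal N(0,\sigma_z^2I_d)$ noise and $\sigma_z\ge0$. The population risk of $h$ is $\|h-f\|^2$.

### 3.2. Integration of Knowledge

A knowledge model is any measurable $g:\mathbb R^b\to\mathbb R^p$ with $\|g\|\le R$. The dataset $S_g$ contains $n_g$ further independent inputs with their values of $g$.

A knowledge risk is any lower semicontinuous $r_{\rm K}:\mathbb R^d\times\mathbb R^p\to[0,\infty]$. We call it *regular* if it is finite and
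$$|r_{\rm K}(w)-r_{\rm K}(w')|\le C(1+|w|+|w'|)\,|w-w'|.$$
Squared, absolute and hinge risks are regular.

**Definition 1 (Knowledge imperfectness).** The imperfectness of $g$ for $f$ is $Q_{\rm K}(f,g)=\mathbb E\,r_{\rm K}(f(x),g(x))$. For $Q\ge0$, put
$$\mathcal F(g,Q)=\{f\in\mathcal F:Q_{\rm K}(f,g)\le Q\},\qquad \mathcal E^*(g,Q)=\inf_{\hat h}\sup_{f\in\mathcal F(g,Q)}\mathbb E\|\hat h-f\|^2 .$$
The infimum is over all learners that see $S_z$ and know $g$, $r_{\rm K}$ and $Q$ completely.

For the squared risk, $Q_{\rm K}$ agrees with the expected imperfectness of Yang and Ren. Both of their training objectives are *informed risks* of the form
$$\hat R_{\rm I}(h)=\sum_i\big[\mu_i\,r(h(x_i),z_i)+\lambda_i\,r_{\rm K}(h(x_i),g(x_i))\big].\tag{1}$$
Here $r$ is a label risk, the sum runs over the inputs of $S_z$ and $S_g$, the weights are nonnegative, and $\mu_i=0$ on unlabeled inputs.

## 4. Effects of Domain Knowledge

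### 4.1. Minimax Risk

In high dimension, a polynomial behaves like a function of independent Gaussian features, each of which is itself a polynomial in $x$. With $b^{j-1}\ll n_z\ll b^j$ labels, a feature is *visible* if its degree is below $j$ or if the knowledge depends on it. The other features are *hidden*. The next definition models visible features by $\xi$ and hidden ones by $\zeta$. Throughout, $j$ is an integer with $1\le j\le k+1$.

**Definition 2 (Hidden variance).** Let $\xi$ and $\zeta$ be independent infinite sequences of independent standard Gaussians. Consider an $\mathbb R^d$-valued function $P=\sum_{\alpha,\beta}P_{\alpha\beta}h_\alpha(\xi)h_\beta(\zeta)$ and a random vector $c\in\mathbb R^p$ such that $\zeta$ is independent of $(\xi,c)$. The pair is *admissible* if
$$\sum_{\alpha,\beta}a_{|\alpha|+j|\beta|}|P_{\alpha\beta}|^2\le R^2,\qquad \|c\|\le R,\qquad \mathbb E\,r_{\rm K}(P,c)\le Q .$$
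The hidden variance is
$$V_j(Q)=\sup_{(P,c)\text{ admissible}}\ \|P-\mathbb E[P\mid\xi]\|^2 .$$

**Theorem 4.1.** *Let $r_{\rm K}$ be regular and $b^{j-1}\ll n_z\ll b^j$. For every $Q>0$,*
$$V_j(Q-)\le\liminf_{b\to\infty}\sup_g\mathcal E^*(g,Q)\le\limsup_{b\to\infty}\sup_g\mathcal E^*(g,Q)\le V_j(Q).$$
*Since $V_j$ is monotone, the minimax risk converges to $V_j(Q)$ for all but countably many $Q$.*

**Remark 1.** Knowledge and labels act on different parts of the formula. The knowledge risk limits how the target can vary along features that $g$ does not see. The labels raise the degree of those features to at least $j$, so a target of degree $k$ has degree at most $\lfloor k/j\rfloor$ in them.

### 4.2. Training on the Informed Risk

An infinitely wide network with zero initial output performs gradient descent in the Hilbert space of its tangent kernel. For a ReLU network of any fixed depth on normalized inputs $\bar x=x/|x|$, this kernel has the form
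$$\kappa(x,x')=\sum_m\tau_m\langle\bar x,\bar x'\rangle^m,$$
with fixed summable $\tau_m\ge0$, infinitely many of them positive (see Bietti and Bach, 2021).

Take $d=1$ and envelope knowledge $g=(g_{\rm lb},g_{\rm ub})$. Let $r(\cdot,z)$ be convex and minimized at $z$. Let $r_{\rm K}$ be convex in $y$ and vanish on $[g_{\rm lb},g_{\rm ub}]$.

**Theorem 4.2.** *Let $k<\infty$, $n_z\ll b^k$ and $n_g\le b^{O(1)}$. Draw $f$ uniformly from the unit sphere of $H_k$, and let $g_{\rm ub}=-g_{\rm lb}=|f|+1$. Train on (1) from $h=0$ in the Hilbert space of $\kappa$, by subgradient flow or, for smooth risks, by gradient descent with step at most the inverse smoothness constant. Then*
$$\|h-f\|^2\ge1-o_{\mathbb P}(1)$$
*simultaneously for all weights $\mu_i,\lambda_i$ and all stopping times.*

**Remark 2.** The zero predictor has risk $1$, so the network learns nothing. It fits the labels with narrow spikes that never touch the envelope, a familiar behavior of kernel interpolation (Bartlett et al., 2021). Corollary 5.2 shows that the same envelope allows any fixed accuracy with $O(1)$ labels.

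## 5. An Optimal Training Procedure

Algorithm 1, stated in Appendix A, uses networks with a wide fixed polynomial layer and a narrow trained layer. It has three ingredients.

1. Fit bounded functions of $g(x)$ on $S_g$, and keep the learned neurons as features.
2. Split these features into lower-degree factors by singular value decompositions.
3. Fit the labels by a network whose neurons see these features and all polynomials of degree below $j$.

It uses none of $r_{\rm K}$, $Q$ and $R$.

### 5.1. Population Risk

Let $\mathcal E(g,Q)$ be the supremum over $f\in\mathcal F(g,Q)$ of the expected risk of Algorithm 1.

**Theorem 5.1.** *Let $n_z\gg b^{j-1}$, and let $n_g\gg b^m$ for every integer $m\le k$.*

*(a) For every knowledge risk and every $Q\ge0$, we have $\limsup_b\sup_g\mathcal E(g,Q)\le V_j(Q)$.*

*(b) If also $n_z\ll b^j$ and $r_{\rm K}$ is regular, then for every $Q'>Q$,*
$$\mathcal E(g,Q)\le\mathcal E^*(g,Q')+o(1)\quad\text{uniformly in }g .$$

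**Remark 3.** Part (b) holds for each knowledge model, including models far more useful than the worst one. Up to an arbitrarily small slack in $Q$, knowing how the model relates to the truth brings no asymptotic advantage.

### 5.2. Sampling Complexity

Let $n(\epsilon)$ be the least $n_z$ for which $\sup_g\mathcal E^*(g,Q)\le\epsilon$. Constants below may depend on $\epsilon$, but not on $b$.

A *constraint* is a closed set $K\subseteq\mathbb R^d\times\mathbb R^p$, with feasible outputs $K_c=\{y:(y,c)\in K\}$. Its risk is the indicator of the complement of $K$, so $Q_{\rm K}$ is the probability of a violation.

**Definition 3 (Curve degree).** The curve degree $\Delta$ of $K$ is the least degree of a nonconstant polynomial map $\gamma:\mathbb R\to\mathbb R^d$ whose image lies in some $K_c$. If there is none, $\Delta=\infty$.

**Corollary 5.2 (Constraints).** *Consider the polynomial class. Suppose that $Q=0$, or that $Q<1$ and every $K_c$ is a real algebraic set. Then*
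$$n(\epsilon)=O\big(b^{\lfloor k/\Delta\rfloor}\big)\quad\text{for every }\epsilon>0 .$$
*If $\Delta\le k$ and $R$ is large enough, then $n(\epsilon)=\Theta(b^{\lfloor k/\Delta\rfloor})$ for all sufficiently small $\epsilon$.*

| Knowledge | $\Delta$ | Labels |
|---|---|---|
| Envelope $g_{\rm lb}(x)\le y\le g_{\rm ub}(x)$ | $\infty$ | $O(1)$ |
| One-sided bound $y\le g(x)$ | $2$ | $b^{\lfloor k/2\rfloor}$ |
| Power law $y_2=y_1^m+g(x)$ | $m$ | $b^{\lfloor k/m\rfloor}$ |
| Conservation law $y_1+y_2=g(x)$ | $1$ | $b^k$ |

The bounds in the first two rows may be loose by any fixed amount in mean square. The equations in the last two rows need only hold on a fixed positive fraction of the inputs.

**Corollary 5.3 (Approximate models).**

*(a) For $r_{\rm K}(y,c)=|y-c|^2$, we have $V_j(Q)=\min(Q,R^2/a_j)$.*

*(b) For the polynomial class with $d=p=1$ and $r_{\rm K}(y,c)=|y-c|$, we have $V_j(Q)=\min(R^2,\omega_jQ^2)$ for $j\le k$. The constants are finite and satisfy $\omega_k=\pi/2$ and $\omega_j\ge(\pi/2)\,\omega_{j+1}$ for $j<k$. Moreover, $n(\epsilon)=\Theta(b^j)$ whenever $V_{j+1}(Q)<\epsilon<V_j(Q)$.*

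**Remark 4.** For polynomial targets and $Q<R^2$, a mean-square guarantee is all-or-nothing. Any risk above $Q$ takes $O(1)$ labels, and any risk below $Q$ takes $\Theta(b^k)$, as it would without knowledge. Under a guarantee of small mean absolute error, every exponent $1,\dots,k$ occurs at some accuracy.

### 5.3. Running Time

Algorithm 1 solves nonconvex least-squares problems exactly. When the hidden variance is zero, a spectral version suffices.

**Theorem 5.4.** *Consider the polynomial class and any knowledge risk with $V_j(Q)=0$. For every $\epsilon>0$ there is a constant $C$ such that, for all large $b$, Algorithm 2 has expected risk at most $\epsilon$ for every $g$ and every $f\in\mathcal F(g,Q)$. It uses at most $Cb^{j-1}\log^{j+1}b$ labels, or $C$ labels if $j=1$. Its number of knowledge samples and its running time are at most $b^C$, in real arithmetic with exact singular value decompositions.*

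In particular, every exponent in Corollary 5.2 is attained in polynomial time.

## 6. Further Discussions

**Knowledge distillation.** When $g$ is a teacher, Theorem 5.1 says that its minimax value lies entirely in the features on which it depends. A badly calibrated teacher can therefore be as useful as an accurate one. The envelope in Theorem 4.2 never reveals the sign of the target, yet it replaces almost all the labels.

**Imperfect labels.** Suppose that the labels have conditional mean $\tilde f$ with $\|\tilde f-f\|\le\eta$. The features of Algorithm 1 do not depend on the labels. The proof of Theorem 5.1(a) and two triangle inequalities then give risk at most $(\sqrt{V_j(Q)}+2\eta)^2+o(1)$. We do not claim that this is sharp for $\eta>0$.

**Limitations.** The proofs use Gaussian inputs. They rely on compactness, so they give no convergence rate in $b$ and no explicit dependence on $\epsilon$. We have not shown that a positive $V_j(Q)$ is always attainable in polynomial time.

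## 7. Conclusion

In high-dimensional Gaussian regression, the risk that remains after using imperfect knowledge is the variance carried by features that neither the knowledge nor the labels reveal. This gives an exact minimax formula, a single optimal procedure, and the sampling exponent of every closed pointwise constraint. Obtaining these savings can require using the knowledge to learn features, since adding it to the loss of a wide network may achieve none of them.

# Appendix

## A. Training Algorithms

Let $\sigma(t)=\max(-1,\min(t,1))$. For a finite-dimensional space $E$ of polynomials, define
$$\mathcal N_\ell(E)=\Big\{\sum_{i\le\ell}v_i\,\sigma(u_i(x)):\ |v_i|\le\ell,\ u_i\in E,\ \|u_i\|\le\ell\Big\}.$$
We call the $u_i$ *neurons*. Let $\psi_1,\psi_2,\dots$ list the functions $\cos(\theta\cdot c)$ and $\sin(\theta\cdot c)$ with $\theta\in\mathbb Q^p$.

The *flattenings* of $T\in H_m$ are the bilinear forms $(u,v)\mapsto\mathbb E[Tuv]$ on $H_s\times H_{m-s}$, for $0<s<m$. Their left singular vectors are polynomials in $H_s$.

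**Algorithm 1.** Start with an empty list $\mathcal S$. For rounds $\ell=1,\dots,L$, do the following.

1. For each $t\le\ell$, fit $\psi_t(g(x))$ on $S_g$ by least squares in $\mathcal N_\ell(\mathcal P_{\min(\ell,k)})$. Append the components $\Pi_mu_i$, $1\le m\le\min(\ell,k)$, of all fitted neurons to $\mathcal S$.
2. For each $T$ in $\mathcal S$ at the start of this step, append the top $\ell$ left singular vectors of each flattening, padding with zeros if necessary.

Finally, fit each label coordinate by least squares in $\mathcal N_L(\operatorname{span}\mathcal S+\mathcal P_{j-1})$.

The length $s_L$ of the final list does not depend on $b$. We let $L\to\infty$ so slowly that $L^{20}(s_L+b^{j-1})\ll n_z$.

**Algorithm 2.** Here $L$ is a large constant, and round $\ell$ is as follows.

1. For $1\le t,m\le\ell$, estimate $\Pi_m[\psi_t(g)]$ by its empirical Hermite coefficients on $b^{\ell+1}$ fresh knowledge samples. Append the estimates to $\mathcal S$.
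2. Factor as in Algorithm 1.
3. If $j\ge2$, draw $\lceil b^{j-1}\log^{j+1}b\rceil$ fresh labels. Let $w$ range over the cosines and sines of $\theta\cdot(z,\mathcal S(x))$. Here $\mathcal S$ is the list at the start of this step, and the entries of $\theta$ are fractions with numerator and denominator at most $\ell$ in absolute value. For each $w$ and $0<s<j$, append the top $\ell$ singular vectors of the empirical form $(u,v)\mapsto\hat{\mathbb E}[w\,\Pi_{2s}(uv)]$ on $H_s\times H_s$.

Finally, fit fresh labels by least squares over a fine finite $L^2$-net of $\mathcal N_L(\operatorname{span}(1,\mathcal S))$. A grid on the network weights, in an orthonormal basis, gives such a net of constant size.

## B. Notations, Key Lemmas and Proofs of the Main Results

### B.1. Further Notations

A Gaussian polynomial may have countably many variables, in which case it is an $L^2$ limit of polynomials of bounded degree. We use four published facts.

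- **(F1)** A Gaussian polynomial $Y$ of degree $D$ satisfies $\|Y\|_{L^q}\le q^{D/2}\|Y\|$ for $q\ge2$, and $\|Y\|\le C_D\mathbb E|Y|$. If it is nonzero, it vanishes with probability zero (Janson, 1997, Chapters 5–6).
- **(F2)** Consider finitely many sequences, each in a fixed $H_m$, with convergent covariances. If all nontrivial self-contractions of their coefficient tensors tend to zero, they converge jointly to a Gaussian vector (Nualart and Peccati, 2005; Peccati and Tudor, 2005).
- **(F3)** Finite sums of multiples of $\sigma(\text{affine function})$ are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^n$ (Hornik, 1991).
- **(F4)** For independent centered symmetric $N\times N$ matrices $X_i$, with $N\ge2$ (Tropp, 2016),
$$\mathbb E\Big\|\sum X_i\Big\|_{\rm op}\le C\Big(\log N\,\Big\|\sum\mathbb EX_i^2\Big\|_{\rm op}\Big)^{1/2}+C\log N\,\big(\mathbb E\max_i\|X_i\|_{\rm op}^2\big)^{1/2}.$$

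When $|\gamma|=|\alpha|+|\beta|$, the number $(\mathbb E[h_\gamma h_\alpha h_\beta])^2$ equals $\binom\gamma\alpha$ if $\gamma=\alpha+\beta$, and is zero otherwise. By Vandermonde's identity, a flattening $M$ of $T\in H_m$ therefore satisfies
$$\|M\|_{\rm HS}^2=\tbinom ms\|T\|^2,\qquad\text{so its singular values after the first $\ell$ are at most }2^{m/2}\|T\|/\sqrt\ell .\tag{2}$$

**The limit space.** Fix a nonprincipal ultrafilter on the dimensions $b$. The symbol $\lim$ refers to it, and "most $b$" means a set that belongs to it. A bound proved for every such ultrafilter holds for the ordinary upper or lower limit.

Consider all sequences $(Y_b)$ of functions on $\mathbb R^b$ that are bounded in $L^2$. Any finitely many have tight joint laws, and hence a limit law. These laws are consistent, so Kolmogorov's theorem gives one probability space with a limit variable $Y$ for each sequence. Continuous identities between sequences persist in the limit. Expectations converge under uniform integrability, and the expectation of a nonnegative lower semicontinuous function can only decrease. Measurability is understood up to null sets.

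Let $\mathbf H_m$ consist of the limits of bounded sequences in $H_m$. By (F1), all their joint moments converge. Thus the $\mathbf H_m$ are mutually orthogonal. Each is a Hilbert space ultraproduct, and so is complete. For $m\ge1$, define the *primitives of weight $m$* by
$$G_m=\{T\in\mathbf H_m:\ \mathbb E[Tuv]=0\ \text{ for all }u\in\mathbf H_s,\ v\in\mathbf H_{m-s},\ 0<s<m\}.$$
Taking $u,v$ to be limits of top singular vectors shows that $T$ is primitive exactly when the operator norms of its flattenings tend to zero. Let $G$ be the closed sum of all $G_m$, and define $G_{<j}$ and $G_{\le k}$ likewise. The weight of a monomial in primitives is the sum of their weights, counted with multiplicity.

### B.2. Key Lemmas

These lemmas are proved in Appendix C.

**Lemma B.1 (Least squares).** *Let $\dim E=D\le n$. Given $n$ independent samples of $(x,t)$ with $\mathbb Et^2\le B$, the least-squares fit $\hat h$ over a compact set $\mathcal N\subseteq\mathcal N_\ell(E)$ satisfies*
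$$\mathbb E\|\hat h-\mathbb E[t|x]\|^2\le\min_{h\in\mathcal N}\|h-\mathbb E[t|x]\|^2+C_B\,\ell^5(D/n)^{1/4}.$$

**Lemma B.2 (Structure).** *The space $G$ is jointly Gaussian. Given orthonormal bases of the $G_s$, the Hermite monomials of weight $m$ in these bases form an orthonormal basis of $\mathbf H_m$.*

**Lemma B.3 (Factoring).** *Let $\mathcal S$ be a countable subset of $\bigcup_{m\ge1}\mathbf H_m$. Suppose that, for each $T\in\mathcal S$ and all large $\ell$, it contains the limits of the top $\ell$ left singular vectors of each flattening of $T_b$. Let $A$ be the closed span of the projections of $\mathcal S$ onto $G$. Then $\mathcal S$ and $A$ generate the same $\sigma$-field.*

**Lemma B.4 (Indistinguishable features).** *Fix weights $m_1,\dots,m_q\ge j$, an integer $J$, and a separable subspace $A\subseteq G$. Take $n\ll b^j$ independent inputs. There are random tuples $U^\nu\in H_{m_1}\times\dots\times H_{m_q}$, for $\nu\le J$, and events $\Omega_b$ of probability tending to one, with the following properties.*

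1. *Each $U^\nu$ is independent of the inputs.*
2. *The $J$ tuples take the same value at each of the $n$ inputs.*
3. *For any choice of one outcome from each $\Omega_b$, the limits of the $U_i^\nu$ are orthonormal primitives orthogonal to $A$.*

**Lemma B.5 (Second moments detect dependence).** *Let $Y$ be a real polynomial in independent standard Gaussians $u_1,u_2,\dots$. If $\mathbb E[u_i^2|Y|^q]=\mathbb E|Y|^q$ for all $i$ and all integers $q\ge1$, then $Y$ is constant.*

### B.3. Proof of Theorem 5.1

Take any $f_b\in\mathcal F$ and knowledge models $g_b$, with limits $F$ and $g$. The part of $f_b$ above degree $s$ has squared norm at most $R^2/a_{s+1}$. Hence $|f_b|^2$ is uniformly integrable and $F$ is a function of $G_{\le k}$. Also $\|F\|_a\le R$, where this norm is defined using the $\mathbf H_m$.

Let $A$ be the closed span of countably many primitives. We say that $A$ *screens* $g$ if $G_{\le k}\cap A^\perp$ is independent of $(A,g)$. In that case put
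$$A_j=A+G_{<j},\qquad Z=G_{\le k}\cap A_j^\perp,\qquad\rho(A)=\|F-\mathbb E[F\mid A_j]\|^2 .$$
The space $G_{\le k}\cap A^\perp$ is the orthogonal sum of $Z$ and $G_{<j}\cap A^\perp$. By Gaussianity, $Z$ is therefore independent of $(A_j,g)$.

By Lemma B.2, $F$ has a Hermite expansion in countably many orthonormal primitives $\xi_i\in A_j$ and $\zeta_i\in Z$. Every $\zeta_i$ has weight at least $j$.

**Step 1: if $A$ screens $g$ and $\lim Q_{\rm K}(f_b,g_b)\le Q$, then $\rho(A)\le V_j(Q)$.**

The monomial $h_\alpha(\xi)h_\beta(\zeta)$ has weight at least $|\alpha|+j|\beta|$, and the $a_m$ are nondecreasing. Lower semicontinuity gives $\|g\|\le R$ and $\mathbb E\,r_{\rm K}(F,g)\le Q$. So $(F,g)$ is admissible in Definition 2, with value $\rho(A)$.

**Step 2: some screening space $A$ satisfies $\lim\mathbb E\|\hat h-f_b\|^2\le\rho(A)$, where $\hat h$ is the output of Algorithm 1.**

Let $e_b\le R^2$ be the least risk in the final network class. It is a function of $S_g$. By Lemma B.1 and the choice of $L$, the expected risk is at most $\mathbb Ee_b+o(1)$.

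For fixed $(\ell,t)$, Lemma B.1 also shows that the excess error of the fit to $\psi_t(g_b)$ tends to zero in probability. A diagonal argument gives events of probability tending to one on which each of these errors tends to zero uniformly. For each $b$, fix a sample in this event for which $e_b$ is within $1/b$ of its supremum over the event. It suffices to bound $\lim e_b$ for these samples.

Each position in the list $\mathcal S$ now defines a bounded sequence of fixed degree. Their limits satisfy the hypothesis of Lemma B.3, which gives a space $A\subseteq G_{\le k}$.

Let $N_{\ell,t}$ be the limit of the network fitted to $\psi_t(g_b)$ in round $\ell$. It is a function of $\mathcal S$, and hence of $A$. Any network $N$ with neurons in the linear span of $1$ and the primitives of weight at most $k$ is a limit of competitors in all late rounds. Thus, for large $\ell$,
$$\|\psi_t(g)-N_{\ell,t}\|\le\|\psi_t(g)-N\|.$$
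By (F3) and Pythagoras' theorem, $N_{\ell,t}\to\mathbb E[\psi_t(g)\mid G_{\le k}]$ as $\ell\to\infty$. This conditional expectation is therefore a function of $A$.

The $\psi_t$ determine probability laws, so $g$ is conditionally independent of $G_{\le k}$ given $A$. Since $G_{\le k}\cap A^\perp$ is independent of $A$, it follows that $A$ screens $g$.

Finally, every network with neurons in $\operatorname{span}(1,\mathcal S,G_{<j})$ is a limit of members of the final class. By (F3) and Lemma B.3, such networks approximate each coordinate of $\mathbb E[F\mid A_j]$. Uniform integrability gives $\lim e_b\le\rho(A)$.

**Step 3: if $A$ screens $g$, $r_{\rm K}$ is regular, $n_z\ll b^j$ and $\lim Q_{\rm K}(f_b,g_b)<Q'$, then $\lim\mathcal E^*(g_b,Q')\ge\rho(A)$.**

Fix a small $\eta>0$. Truncate the expansion of $F$ and shrink it slightly, obtaining a finite polynomial $P(\xi,\zeta)$ with $\|P-F\|\le\eta$ and $\|P\|_a<R$. Then
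$$v:=\|P-\mathbb E[P|\xi]\|^2\ge(\sqrt{\rho(A)}-\eta)_+^2 .$$
Choose sequences $\xi_b$ with limit $\xi$. Apply Lemma B.4 to the labeled inputs and the weights of the $\zeta_i$ that occur in $P$. Define the targets $f^\nu=P(\xi_b,U^\nu)$, which have degree at most $k$.

For any outcomes in $\Omega_b$, the limits of the $U^\nu$ lie in $Z$. They are independent copies of $\zeta$, have the same weights as $\zeta$, and are independent of $(\xi,g)$. Consequently,
$$\lim\|f^\nu\|_a=\|P\|_a<R,\qquad\lim\|f^\nu-f^{\nu'}\|^2=2v\quad(\nu\ne\nu').$$
By regularity, $|r_{\rm K}(y,c)-r_{\rm K}(0,c)|\le C(1+|y|+|c|)|y|$. This difference is uniformly integrable along both $(f_b,g_b)$ and $(f^\nu,g_b)$. Hence
$$\lim\big[Q_{\rm K}(f^\nu,g_b)-Q_{\rm K}(f_b,g_b)\big]=\mathbb E\big[r_{\rm K}(P,g)-r_{\rm K}(F,g)\big]=O(\eta).$$
The outcomes were arbitrary. So, for small $\eta$ and most $b$, every outcome in $\Omega_b$ has all $f^\nu\in\mathcal F(g_b,Q')$ and all squared pairwise distances at least $2(v-\eta)$.

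With common label noise, the $J$ targets produce the same dataset and hence the same output $\hat h$ of any learner. Each target is independent of the inputs and the noise. The learner's worst-case risk is therefore at least $\mathbb E[1_{\Omega_b}\|\hat h-f^\nu\|^2]$ for each $\nu$. Average over $\nu$ and use
$$\frac1J\sum_\nu\|\hat h-f^\nu\|^2\ge\frac1{2J^2}\sum_{\nu,\nu'}\|f^\nu-f^{\nu'}\|^2 .\tag{3}$$
This gives $\lim\mathcal E^*(g_b,Q')\ge(1-1/J)(v-\eta)$. Let $J\to\infty$ and $\eta\to0$.

To finish, apply these steps to sequences $(f_b,g_b)$ that approach the suprema in the theorem. Steps 1 and 2 give (a), and Steps 2 and 3 give (b). ∎

### B.4. Proof of Theorem 4.1

A learner that knows $g$ can generate $S_g$, so the upper bound follows from Theorem 5.1(a).

For the lower bound, assume $j\le k$, since otherwise $V_j=0$. Take a pair $(P,c)$ admissible at a level below $Q$. After adding one coordinate to $\xi$ as a source of randomness, we may assume that $c$ is a function of $\xi$.

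Replace $P$ by a slightly shrunk finite truncation, and replace $c$ by $\mathbb E[c\mid\xi_1,\dots,\xi_s]$ for large $s$. These changes are arbitrarily small in $L^2$. We may thus assume that the norm constraint on $P$ is strict, that $\|c\|\le R$, and that $\mathbb E\,r_{\rm K}(P,c)<Q$.

Let $A$ be spanned by the limits of the coordinates $x_1,\dots,x_s$. Lemma B.4 provides deterministic tuples $U_b$ whose limits are orthonormal primitives of weight $j$ orthogonal to $A$. Set
$$g_b=c(x_1,\dots,x_s),\qquad f_b=P(x_1,\dots,x_s,U_b).$$
Then $f_b\in\mathcal F$ for most $b$, and $\lim Q_{\rm K}(f_b,g_b)=\mathbb E\,r_{\rm K}(P,c)<Q$ by uniform integrability. The limit $g$ is a function of $A$, so $A$ screens it, and $\rho(A)=\|P-\mathbb E[P|\xi]\|^2$. Step 3 completes the proof. ∎

### B.5. Proof of Theorem 4.2

Choose $D>3k$ with $\tau_D>0$. With probability tending to one, all distinct sampled inputs satisfy $|\langle\bar x,\bar x'\rangle|\le b^{-1/3}$. On the labeled inputs, the matrix $\Gamma=(\langle\bar x_i,\bar x_l\rangle^D)$ then satisfies $\|\Gamma-I\|_{\rm op}\le n_zb^{-D/3}\le1/2$.

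At a labeled input, the two convex terms of (1) are minimized at $z_i$ and at $0$. Their sum has a minimizer $y_i$ between these points, so $|y|^2\le|z|^2=O_{\mathbb P}(n_z)$ for every choice of weights. Put
$$h^\circ(x)=\sum_i(\Gamma^{-1}y)_i\langle\bar x_i,\bar x\rangle^D .$$
This function equals $y_i$ at $x_i$. At unlabeled sample points, $|h^\circ|\le2\sqrt{n_z}\,|z|\,b^{-D/3}=o_{\mathbb P}(1)$, so it lies inside the envelope. Thus $h^\circ$ minimizes (1). Its kernel norm satisfies
$$\|h^\circ\|_\kappa^2\le y^\top\Gamma^{-1}y/\tau_D\le2|z|^2/\tau_D .$$
On a convex objective, neither training method increases the distance to a minimizer. Hence every iterate has $\|h\|_\kappa\le2\|h^\circ\|_\kappa=O_{\mathbb P}(\sqrt{n_z})$.

Let $\mathcal Tf=\mathbb E[f(x)\kappa(x,\cdot)]$. Bessel's inequality gives $\sum_{|\alpha|=k}\|\mathcal Th_\alpha\|_\kappa^2\le\mathbb E\kappa(x,x)=O(1)$. For uniformly random $f$, this yields $\mathbb E\|\mathcal Tf\|_\kappa^2=O(b^{-k})$. Therefore
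$$\langle h,f\rangle_{L^2}=\langle h,\mathcal Tf\rangle_\kappa=O_{\mathbb P}\big(\sqrt{n_z/b^k}\big)=o_{\mathbb P}(1),$$
and $\|h-f\|^2\ge1-2\langle h,f\rangle_{L^2}$. ∎

### B.6. Proofs of Corollaries 5.2 and 5.3

If $V_{s+1}(Q)<\epsilon$, then $n(\epsilon)=O(b^s)$. Otherwise some subsequence with $n_z\gg b^s$ would contradict Theorem 5.1(a). Similarly, a limiting lower bound above $\epsilon$ for all $n_z\ll b^s$ implies $n(\epsilon)=\Omega(b^s)$.

**Corollary 5.2, upper bound.** Put $j=\lfloor k/\Delta\rfloor+1$. We show that $V_j(Q)=0$. For an admissible pair $(P,c)$ and an index $i$, write
$$P=\sum_{l\le k/j}P_l\,h_l(\zeta_i).$$
Here $(c,P_0,P_1,\dots)$ is independent of $\zeta_i$. Conditionally on this tuple, $P$ is a polynomial curve in $\zeta_i$ of degree less than $\Delta$.

If $Q=0$, almost every point of this curve lies in the closed set $K_c$ almost surely, so the whole curve does. In the algebraic case, with positive probability the curve lies in $K_c$ for a parameter set of positive measure. The defining polynomials of $K_c$ then vanish along the whole curve.

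In both cases the curve is constant with positive probability. So each $P_l$ with $l\ge1$ vanishes with positive probability, and is zero by (F1). As $i$ was arbitrary, $P$ does not depend on $\zeta$.

**Corollary 5.2, lower bound.** Let $s=\lfloor k/\Delta\rfloor\ge1$, and take a curve $\gamma$ of degree $\Delta$ in some $K_c$. Suppose that $R>\max(|c|,|\gamma(0)|)$. Choose $\delta>0$ with $\|\gamma(\delta\zeta_1)\|<R$.

For $n_z\ll b^s$, apply Lemma B.4 with one feature of weight $s$. Set $g\equiv c$ and $f^\nu=\gamma(\delta U^\nu)$. These targets have degree at most $k$ and satisfy the constraint everywhere. For most $b$, they have norm below $R$ on $\Omega_b$. As in (3), the limiting minimax risk is at least $\|\gamma(\delta\zeta_1)-\mathbb E\gamma(\delta\zeta_1)\|^2>0$. ∎

**Corollary 5.3(a).** Since $\mathbb E[P|\xi,c]=\mathbb E[P|\xi]$, the value of an admissible pair is at most $\|P-c\|^2\le Q$. Terms with $\beta\ne0$ have weight at least $j$, so the value is also at most $R^2/a_j$. A multiple of $\zeta_1$ in one output coordinate, with $c=0$, attains the smaller bound.

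**Corollary 5.3(b).** Let $\omega_j$ be the supremum of
$$\|P\|^2\big/\big(\mathbb E|P-\operatorname{med}(P|\xi)|\big)^2$$
over nonzero $P$ with $\mathbb E[P|\xi]=0$ whose terms satisfy $|\alpha|+j|\beta|\le k$. Subtracting $\mathbb E[P|\xi]$ changes neither the hidden variance nor the deviation from the conditional median. The median is the best choice of $c$. For centered $P$ its norm is at most $\|P\|$, because a median lies within one standard deviation of the mean. Scaling now gives $V_j(Q)=\min(R^2,\omega_jQ^2)$.

Let $P'$ be obtained from $P$ by resampling $\zeta$. By (F1),
$$\sqrt2\,\|P\|=\|P-P'\|\le C_k\mathbb E|P-P'|\le2C_k\mathbb E|P-\operatorname{med}(P|\xi)|,$$
so $\omega_j<\infty$. For $j=k$, a centered $P$ is linear in $\zeta$, which gives $\omega_k=\pi/2$.

If $P$ is allowed at level $j+1$, each of its terms has $\beta\ne0$. Then $\xi_0P$, with a new variable $\xi_0$, is allowed at level $j$. Its norm is unchanged, while its mean deviation from the conditional median is multiplied by $\sqrt{2/\pi}$. Hence $\omega_j\ge(\pi/2)\omega_{j+1}$. The claim about $n(\epsilon)$ follows from the first paragraph of this subsection, Theorem 4.1 and the continuity of $V_j$. ∎

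### B.7. Proof of Theorem 5.4

**Concentration.** In a fixed round, the estimates in step 1 have mean squared error $O(1/b)$.

For step 3, let $W(x)$ be the matrix with entries $\Pi_{2s}(h_\alpha h_\beta)(x)$, where $|\alpha|=|\beta|=s$. For a unit $u\in H_s$, (F1) gives
$$\mathbb E|Wu|^2=\sum_\beta\|\Pi_{2s}(uh_\beta)\|^2=O(b^s).$$
The polynomial $\|W\|_{\rm HS}^2$ has degree $4s$ and $L^2$ norm $O(b^{2s})$. For a batch of size $n$, (F1) with $q=\log n$ gives $\mathbb E\max_i\|W(x_i)\|_{\rm HS}^2=O(b^{2s}\log^{2s}b)$. Since $|w|\le1$, (F4) bounds the expected operator-norm error of the empirical form by
$$O\big(\sqrt{b^s\log b/n}+b^s\log^{s+1}b/n\big)=o(1).$$
This holds conditionally on the earlier steps, uniformly over their outcomes.

**Reduction to the limit.** Let $e_L(b)$ be the worst-case expectation of the least risk in the class $\mathcal N_L(\operatorname{span}(1,\mathcal S))^d$ after $L$ rounds. It is nonincreasing in $L$. We claim that $\limsup_be_L(b)\le\epsilon/2$ for some $L$. The theorem then follows from Lemma B.1, because the final class has constant dimension and the number of rounds is constant.

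If the claim fails, there are $b_1<b_2<\dots$ with $e_L(b_L)>\epsilon/2$. Choose instances that witness this, and an ultrafilter containing $\{b_L\}$. As in Step 2, fix outcomes with nearly maximal approximation error inside events on which each fixed estimation error tends to zero. Lemma B.3 gives a space $A$. By (F3), we reach a contradiction once we show that $F$ is a function of $A$.

**Knowledge features.** The limit list contains the projection of each $\psi_t(g)$ onto each $\mathbf H_m$ with $m\ge1$. By Lemma B.2, $\mathbb E[\psi_t(g)|G]$ is then a function of $A$, so $A$ screens $g$. Step 1 gives $\rho(A)=0$. Thus $F$ is a polynomial in $A$ and in countably many orthonormal primitives $u_i\in G_{<j}\cap A^\perp$.

**Label features.** Let $u$ be one of the $u_i$, with weight $s$. It is orthogonal to all of $\mathcal S$. Fix a test $w$, which is used in all late rounds, and put $\bar w=\mathbb E[w|x]$. The population form in step 3 is a flattening of $\Pi_{2s}\bar w$, whose norm is at most one.

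The sequence $u_b$ is asymptotically orthogonal to the top $\ell$ singular vectors of the empirical form. By (2) and concentration, the remaining singular values are at most $2^s/\sqrt\ell+o(1)$. Also, $\Pi_{2s}(u_b^2)$ has limit $u^2-1$ by Lemma B.2. Hence $|\mathbb E[\bar w(u^2-1)]|\le2^s/\sqrt\ell$ for all large $\ell$, and this expectation is zero.

Averaging over Gaussian label noise only multiplies a cosine or sine by a positive constant. So $\mathbb E[(u^2-1)e^{\mathrm i\theta\cdot(F,\mathcal S)}]=0$ for every finitely supported rational $\theta$. Fourier uniqueness gives
$$\mathbb E[u_i^2\mid F,A]=1\quad\text{for all }i .$$
Apply Lemma B.5 to each coordinate of $F$, conditionally on $A$. It shows that $F$ is a function of $A$. ∎

## C. Proofs of the Lemmas in Appendix B

### C.1. Proof of Lemma B.1

The Rademacher complexity of $\{u\in E:\|u\|\le\ell\}$ is at most $\ell\sqrt{D/n}$. By the contraction inequality, that of $\mathcal N_\ell(E)$ is $O(\ell^3\sqrt{D/n})$. All its members are bounded by $\ell^2$.

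Least squares minimizes the empirical mean of $h^2-2th$. Clip $t$ at level $\tau$. This changes the loss by at most $2\ell^2|t|1_{|t|>\tau}$, whose mean is at most $2\ell^2B/\tau$. The clipped loss is $2(\ell^2+\tau)$-Lipschitz in $h$. Symmetrization and contraction bound the expected uniform deviation by
$$O\big((\ell^2+\tau)\ell^3\sqrt{D/n}+\ell^2B/\tau\big).$$
The excess risk is at most twice the uniform deviation. Take $\tau=(n/D)^{1/4}$. ∎

### C.2. Proof of Lemma B.2

Up to constants, the self-contraction norms of a coefficient tensor are $\|MM^\top\|_{\rm HS}\le\|M\|_{\rm op}\|M\|_{\rm HS}$, where $M$ ranges over its flattenings. For primitives these tend to zero, by (2). The limit law of finitely many primitives, together with these numerical limits, is attained along an ordinary subsequence. So (F2) shows that $G$ is Gaussian.

Let $W_m$ be the closed span of the monomials in primitives of weight at most $m$. Such a monomial is a limit of polynomials of degree at most $m$, so $W_m\subseteq\mathbf H_0\oplus\dots\oplus\mathbf H_m$. We prove equality by induction, the case $m=0$ being clear.

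Let $T$ belong to the right side and be orthogonal to $W_m$. By induction, $T\in\mathbf H_m$. For $0<s<m$, any $u\in\mathbf H_s$ and $v\in\mathbf H_{m-s}$ lie in $W_s$ and $W_{m-s}$. Their finite approximations converge in $L^4$ by (F1), so $uv\in W_m$ and $\mathbb E[Tuv]=0$. Thus $T\in G_m\subseteq W_m$, and $T=0$.

It follows that $\mathbf H_m=W_m\ominus W_{m-1}$, which is spanned by the Hermite monomials of weight $m$. ∎

### C.3. Proof of Lemma B.3

Choose orthonormal bases of the $G_s$ whose members lie in $A$ or in $A^\perp$. Let $u$ be a member of weight $s$ in $A^\perp$. It is orthogonal to all of $\mathcal S$. We show that it does not occur in the expansion of any $T\in\mathcal S\cap\mathbf H_m$.

For $s>m$ this is automatic, and for $s=m$ it follows from $\mathbb E[Tu]=0$. For $s<m$, the sequence $u_b$ is asymptotically orthogonal to the top $\ell$ singular vectors of the corresponding flattening. Letting $\ell\to\infty$ in (2) gives $\mathbb E[Tuv]=0$ for all $v\in\mathbf H_{m-s}$.

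Now take a Hermite monomial of weight $m$ that contains $u$, and obtain $v$ by lowering its degree in $u$ by one. Then $uv$ is a nonzero multiple of that monomial plus a term of lower weight. Its coefficient in $T$ is therefore zero. So $T$ is a function of $A$.

Conversely, we show by induction on $m$ that $A\cap G_m$ is measurable with respect to $\mathcal S$. For $T\in\mathcal S\cap\mathbf H_m$, the difference between $T$ and its projection onto $G$ is a function of $A\cap G_{<m}$. By induction, the projection is a function of $\mathcal S$. These projections span a dense subspace of $A\cap G_m$. ∎

### C.4. Proof of Lemma B.4

For each $i$, let $D_i=\dim H_{m_i}$, and draw independent $W_i^0,\dots,W_i^J\sim\mathcal N(0,I/D_i)$ in $H_{m_i}$. Let $\Lambda_i$ project onto the span of the $n$ vectors that represent evaluation at the inputs. Put
$$U_i^\nu=\Lambda_iW_i^0+(I-\Lambda_i)W_i^\nu .$$
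The conditional law of $U^\nu$ does not depend on the inputs, and its values at the inputs are those of $W^0$. This proves the first two properties. Moreover, $\mathbb E\|U_i^\nu-W_i^\nu\|^2\le2n/D_i\to0$, so it suffices to check the third property for the independent $W_i^\nu$.

Their Gram matrix tends to the identity in probability. Their inner products with any fixed bounded sequence tend to zero in probability. For unit $u\in H_s$ and $v\in H_{m_i-s}$, the number $\mathbb E_x[W_i^\nu uv]$ is Gaussian with variance $O(b^{-m_i})$, by (F1). The two unit spheres have $1/4$-nets of size $\exp(O(b^{m_i-1}))$. A union bound shows that every flattening has operator norm $O(b^{-1/2})$ with probability tending to one.

Since $A$ is separable, orthogonality to $A$ amounts to countably many conditions. A diagonal argument gives events $\Omega_b$ of probability tending to one on which each of these convergences is uniform. ∎

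### C.5. Proof of Lemma B.5

Suppose that $Y$ has degree $D\ge1$. By polarization, there is a unit linear combination $v$ of the $u_i$ with $\mathbb E[Yh_D(v)]\ne0$. Then $\mathbb E[Y|v]$ is a univariate polynomial of degree $D$. Jensen's inequality gives $\|Y\|_{L^q}\ge\delta q^{D/2}$ for some $\delta>0$ and all large $q$.

Choose $n$ so that $Y_n=\mathbb E[Y|u_1,\dots,u_n]$ satisfies $\|Y-Y_n\|\le\delta/8$. By (F1), $\|Y-Y_n\|_{L^q}\le\|Y\|_{L^q}/8$ for large $q$.

Let $\mathbb P_q$ have density $|Y|^q/\mathbb E|Y|^q$. Hölder's inequality and the definition of this density give
$$\mathbb E_q\frac{|Y-Y_n|}{|Y|}\le\frac18,\qquad\mathbb P_q\Big(|Y|<\tfrac12\|Y\|_{L^q}\Big)\le2^{-q}.$$
By Markov's inequality, $\mathbb P_q(|Y_n|\ge\|Y\|_{L^q}/4)\ge1/2$ for large $q$, and this threshold tends to infinity.

On the other hand, the hypothesis gives $\mathbb E_q\sum_{i\le n}u_i^2=n$ for every $q$. The laws under $\mathbb P_q$ of the fixed polynomial $Y_n(u_1,\dots,u_n)$ are therefore tight, which is a contradiction. ∎
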